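# A Short Proof of the Local Convergence of the Regula-falsi-type Method for Generalized Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the two convergence theorems of Alam, Rashid and Alom for the Regula-falsi-type method for $0\in f(x)+g(x)+F(x)$ in Banach spaces. Near a solution, $f$ is assumed continuously differentiable, $g$ has bounded second order divided differences, $F$ has closed graph, and the mapping obtained by linearizing $f$ has a pseudo-Lipschitz inverse. From every sufficiently close starting point, some sequence of the method at least halves the error at each step. If $\nabla f$ is Lipschitz, the ratio is bounded by a constant times the initial error. Both statements, with their original constants, follow from one geometric series. No fixed point theorem or perturbation theorem is used.

**Keywords:** Generalized equations, Regula falsi, Pseudo-Lipschitz continuity, Divided difference, Local convergence.

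## 1 Introduction

Throughout, $X$ and $Y$ are Banach spaces. We are concerned with approximating a solution $\bar x$ of

$$0\in f(x)+g(x)+F(x),\tag{1}$$

where $f:X\to Y$ is Fréchet differentiable near $\bar x$, the function $g:X\to Y$ admits divided differences, and $F:X\rightrightarrows Y$ has closed graph.

For $F=\{0\}$, Cătinaş [1] combined a Newton step for $f$ with a secant step for $g$. Geoffroy and Piétrus [2] carried this method over to (1), and variants were studied in [2,3,4]. Alam, Rashid and Alom [5] analysed the Regula-falsi-type method, in which one node of the divided difference stays at the starting point:

$$0\in f(x_k)+g(x_k)+\big(\nabla f(x_k)+[x_0,x_k;g]\big)(x_{k+1}-x_k)+F(x_{k+1}).\tag{2}$$

As in the proofs of [5], a *sequence generated by the method* is one satisfying (2) for all $k\ge0$. Algorithm 1 of [5] also has a test which stops it when $x_k$ solves (1). Enforcing the test only truncates such a sequence at an exact solution.

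There are two standard ways to analyse such methods. The first, used by Dontchev [6] for Newton's method and followed in [2,5], applies the set-valued fixed point theorem of Dontchev and Hager [7]. In [5] this requires prescribing a radius for each iterate, bounding an auxiliary function on the resulting ball, and checking two excess inequalities. The work is done separately for each of the two theorems. The second way applies a theorem on the stability of metric regularity under perturbation [8,9]. Recent instances are [10], which treats a Broyden–secant method for a constrained form of (1), and [11]. On this route the solvability of each step is contained in the perturbation theorem, which needs a proof of its own.

We prove Theorems 3.1 and 3.2 of [5] from the definitions, under assumptions (A1)–(A3) below. Two observations shorten the argument.

- All iterates lie in the ball about $\bar x$ of radius $r=\|x_0-\bar x\|$. Hence the factor $\max\{\|x_k-\bar x\|,\|x_0-\bar x\|\}$ in the second theorem is just $r$. The two theorems are therefore the same linear estimate, and a single number depending on $r$ controls every step.
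- A step can be solved by successive approximation in the graph of the partially linearized mapping, starting from $(\bar x,0)$. One geometric series then shows that the approximations are defined, that they converge, and that their limit obeys the error bound.

The successive approximation is the classical device of Lyusternik [12] and Graves [13], and it also underlies [7]. The auxiliary mappings $Q$ and $Z$ below are taken from [5], which follows [2,6]. Our contribution is the reduction of both theorems to one short use of this device.

Section 2 contains the definitions and an elementary fact about divided differences. Section 3 proves the two theorems, and Section 4 summarizes.

## 2 Notations and Preliminary Results

We write $\mathbb B(r,x)$ for the closed ball with centre $x$ and radius $r$, and $\mathcal L(X,Y)$ for the Banach space of bounded linear operators. For $Q:X\rightrightarrows Y$, put $\operatorname{gph}Q=\{(u,y):y\in Q(u)\}$ and $Q^{-1}(y)=\{u:y\in Q(u)\}$. We exclude the trivial case $X=\{0\}$. The definitions are those used in [2,5].

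**Definition 2.1.** First order divided differences of $g$ are operators $[x,y;g]\in\mathcal L(X,Y)$ such that
$$[x,y;g](y-x)=g(y)-g(x),$$
with $[y,y;g]=g'(y)$ whenever $g$ is Fréchet differentiable at $y$.

**Definition 2.2.** A second order divided difference of $g$ at distinct points $x,y,z$ is an operator $[x,y,z;g]\in\mathcal L(X,\mathcal L(X,Y))$ such that
$$[x,y,z;g](z-x)=[y,z;g]-[x,y;g].$$

**Definition 2.3.** Let $0\in Q(\bar x)$. The mapping $Q^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$ with constant $M>0$ if
$$\operatorname{dist}\big(u,Q^{-1}(y')\big)\le M\|y'-y\|$$
for all $y,y'$ in a fixed neighborhood of $0$ and all $u\in Q^{-1}(y)$ in a fixed neighborhood of $\bar x$.

When the four points are distinct, the inequality in the next lemma is just Definition 2.2 applied twice. The proof is there to cover coincident points, which already occur in the first step of (2). That Lipschitz divided differences force differentiability is well known from work on the secant method; see, for example, [14].

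**Lemma 2.1.** *Suppose that $\|[x,y,z;g]\|\le\kappa$ for all distinct $x,y,z$ in an open ball $U$. Then $g$ is differentiable, hence continuous, on $U$, and*
$$\|[u,v;g]-[x,y;g]\|\le\kappa\big(\|u-x\|+\|v-y\|\big)\qquad\text{for all }u,v,x,y\in U.$$

*Proof.* Fix $y\in U$. For distinct $x,z\in U\setminus\{y\}$ we have

$$\|[y,z;g]-[x,y;g]\|\le\kappa\|z-x\|.\tag{3}$$

Apply (3) to two points $z,z'$, use the triangle inequality, and let $x\to z$. This shows that $[y,\cdot\,;g]$ is $\kappa$-Lipschitz on $U\setminus\{y\}$, so it has a limit in $\mathcal L(X,Y)$ at $y$. By Definition 2.1, this limit is the Fréchet derivative of $g$ at $y$, and so equals $[y,y;g]$. Letting $z\to x$ in (3) gives $[y,x;g]=[x,y;g]$. Thus the divided difference is symmetric and $\kappa$-Lipschitz in each variable on $U$. $\square$

## 3 Convergence Analysis

Let $\bar x$ solve (1), and put
$$Q(u):=f(\bar x)+\nabla f(\bar x)(u-\bar x)+g(u)+F(u),$$
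so that $0\in Q(\bar x)$. We make the following assumptions, in which $U$ is an open ball centred at $\bar x$. All of them are among the hypotheses of [5, Section 3].

- **(A1)** $F$ has closed graph, and $Q^{-1}$ is pseudo-Lipschitz around $(0,\bar x)$ with constant $M$.
- **(A2)** $f$ is Fréchet differentiable on $U$, and $\nabla f$ is continuous at $\bar x$.
- **(A3)** $g$ admits first and second order divided differences on $U$, and $\|[x,y,z;g]\|\le\kappa$ for distinct $x,y,z\in U$.

Set $\mu:=\frac76M$. Since $\mu>M$, assumption (A1) provides $\rho>0$, with $\mathbb B(\rho,\bar x)\subset U$, for which the following holds.

> **(P)** If $y\in Q(u)$ and the numbers $\|u-\bar x\|$, $\mu\|y\|$, $\mu\|y'\|$ are at most $\rho$, then there is $u'$ with $y'\in Q(u')$ and $\|u'-u\|\le\mu\|y'-y\|$.

(When $y'=y$, take $u'=u$.)

For $0\le r\le\rho$, let $\varepsilon(r)$ be the supremum of $\|\nabla f(w)-\nabla f(x)\|$ over all $x\in\mathbb B(r,\bar x)$ and all $w$ on the segment from $x$ to $\bar x$. By (A2), $\varepsilon(r)\to0$ as $r\to0$. We may therefore fix $\delta\in(0,\rho]$ such that

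$$\theta(r):=\mu\big(\varepsilon(r)+4\kappa r\big)\le\tfrac13\qquad\text{for }0\le r\le\delta.\tag{4}$$

### 3.1 Linear Convergence

Both theorems rest on the following lemma.

**Lemma 3.1.** *Assume (A1)–(A3). Let $0\le r\le\delta$ and $x_0,x\in\mathbb B(r,\bar x)$. Then there is $\hat x$ such that*

$$0\in f(x)+g(x)+\big(\nabla f(x)+[x_0,x;g]\big)(\hat x-x)+F(\hat x)\tag{5}$$

*and $\|\hat x-\bar x\|\le\frac32\theta(r)\|x-\bar x\|$.*

*Proof.* Write $B=\mathbb B(r,\bar x)$, $\theta=\theta(r)$ and $s=\|x-\bar x\|$. Inclusion (5) says that $Z(\hat x)\in Q(\hat x)$, where
$$Z(u):=f(\bar x)+\nabla f(\bar x)(u-\bar x)+g(u)-f(x)-g(x)-\big(\nabla f(x)+[x_0,x;g]\big)(u-x).$$
For $u,v\in B$, Definition 2.1 gives
$$
\begin{aligned}
Z(\bar x)&=f(\bar x)-f(x)-\nabla f(x)(\bar x-x)+\big([x,\bar x;g]-[x_0,x;g]\big)(\bar x-x),\\
Z(u)-Z(v)&=\big(\nabla f(\bar x)-\nabla f(x)\big)(u-v)+\big([v,u;g]-[x_0,x;g]\big)(u-v).
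\end{aligned}
$$
The mean value inequality gives $\|f(\bar x)-f(x)-\nabla f(x)(\bar x-x)\|\le\varepsilon(r)s$. By Lemma 2.1, any two first order divided differences with nodes in $B$ differ by at most $4\kappa r$. Hence

$$\mu\|Z(\bar x)\|\le\theta s,\qquad \mu\|Z(u)-Z(v)\|\le\theta\|u-v\|\quad(u,v\in B).\tag{6}$$

Since $\theta\le\frac13$, we also have

$$\sum_{n\ge1}\theta^ns\le\tfrac32\theta s\le r.\tag{7}$$

Starting from $(u_0,y_0):=(\bar x,0)$, we construct points $(u_n,y_n)\in\operatorname{gph}Q$ with

$$y_n=Z(u_{n-1}),\qquad \|u_n-u_{n-1}\|\le\mu\|y_n-y_{n-1}\|\le\theta^ns\qquad(n\ge1).\tag{8}$$

Suppose they have been constructed up to an index $n\ge0$, and put $y_{n+1}:=Z(u_n)$. By (7) and (8), the points $u_0,\dots,u_n$ lie in $B$. So $\mu\|y_{n+1}-y_n\|\le\theta^{n+1}s$, by the first inequality in (6) if $n=0$ and by the second if $n\ge1$. Summing the increments and using (7) again shows that $\mu\|y_n\|$ and $\mu\|y_{n+1}\|$ are at most $r\le\rho$. Property (P) now supplies $u_{n+1}$, which completes the induction.

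By (7) and (8), the sequence $(u_n)$ is Cauchy, and its limit $\hat x\in B$ satisfies $\|\hat x-\bar x\|\le\frac32\theta s$. By (6), $y_n=Z(u_{n-1})\to Z(\hat x)$. Since $g$ is continuous on $U$ and $F$ has closed graph, the inclusion $y_n\in Q(u_n)$ passes to the limit. Thus $Z(\hat x)\in Q(\hat x)$. $\square$

**Theorem 3.1** ([5, Theorem 3.1]). *Assume (A1)–(A3). There is $\delta>0$ such that every $x_0\in\mathbb B(\delta,\bar x)$ starts a sequence $(x_k)$ generated by (2) which converges to $\bar x$ and satisfies*
$$\|x_{k+1}-\bar x\|\le\tfrac12\|x_k-\bar x\|\qquad(k=0,1,2,\dots).$$

*Proof.* Take $\delta$ from (4) and put $r:=\|x_0-\bar x\|$. Given $x_k\in\mathbb B(r,\bar x)$, Lemma 3.1 yields $x_{k+1}$ satisfying (2) and

$$\|x_{k+1}-\bar x\|\le\tfrac32\theta(r)\|x_k-\bar x\|\le\tfrac12\|x_k-\bar x\|.\tag{9}$$

In particular $x_{k+1}\in\mathbb B(r,\bar x)$, so the construction continues for all $k$. $\square$

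### 3.2 The Superlinear-type Estimate

The second theorem needs no new construction.

**Theorem 3.2** ([5, Theorem 3.2]). *Assume (A1)–(A3), and let $\nabla f$ be Lipschitz on $U$ with constant $L$. Put $\gamma:=\frac74M(L+4\kappa)$. There is $\delta>0$ such that every $x_0\in\mathbb B(\delta,\bar x)$ starts a sequence $(x_k)$ generated by (2) which converges to $\bar x$ and satisfies*

$$\|x_{k+1}-\bar x\|\le\gamma\|x_k-\bar x\|\max\big\{\|x_k-\bar x\|,\|x_0-\bar x\|\big\}\qquad(k=0,1,2,\dots).\tag{10}$$

*Proof.* Take the same $\delta$ and the same sequence. Now $\varepsilon(r)\le Lr$, so $\frac32\theta(r)\le\gamma r=\gamma\|x_0-\bar x\|$. Hence (10) follows from (9). $\square$

**Remark 3.1.** The conditions $M(\varepsilon+\kappa)<\frac16$ and $L<(1-4M\kappa)/(7M)$, imposed in (16) and (35) of [5], were not needed. Here $\varepsilon$ is a bound for the oscillation of $\nabla f$ near $\bar x$. The phrase "continuous with constant $\varepsilon$" in [5] might be read as asserting only this bound, together with the first condition. Our proof covers that reading too. Continuity of $\nabla f$ was used only to obtain (4), and under that reading $\theta(r)\le\frac76M(\varepsilon+\kappa)<\frac13$ for all sufficiently small $r$.

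**Remark 3.2.** In [5], estimate (10) is called superlinear convergence. It does not imply that the ratio of successive errors tends to zero. For example, take $X=Y=\mathbb R$, $f(x)=x$, $g(x)=\kappa x^2$ with $\kappa>0$, $F=\{0\}$ and $\bar x=0$. The assumptions of Theorem 3.2 hold, and for $x_0>0$ the only sequence satisfying (2) is given by
$$x_{k+1}=\frac{\kappa x_0x_k}{1+\kappa(x_0+x_k)}.$$
Its ratios $x_{k+1}/x_k$ tend to $\kappa x_0/(1+\kappa x_0)>0$. So (10) expresses linear convergence with ratio at most $\gamma\|x_0-\bar x\|$, and this order in the initial error cannot be improved in general.

## 4 Concluding Remarks

Under (A1)–(A3), the single estimate (9) gives the linear convergence theorem of [5]. When $\nabla f$ is Lipschitz near the solution, it also gives the second theorem, for the same sequence and with the original constant $\gamma$. Apart from the definitions, the proof uses only the mean value inequality, completeness, and the sum of a geometric series.
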